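# Polynomial-Time Decoding at the Random-Coding Union Bound with Bursty Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The achievability bound of Chen, Yavas, and Kostina for variable-length bursty-feedback (VLBF) codes rests on the random-coding union (RCU) bound, whose decoder searches an exponentially large codebook. We show that feedback bursts can replace this search. Fix a discrete memoryless channel and an i.i.d. input distribution with positive mutual information. For every large blocklength $n$ and every rate up to the logarithm of the input alphabet size, we construct a code with common randomness and $O(\log n)$ bursts of noiseless output feedback. Its encoder and decoder run in polynomial time, and its error probability is at most $1+1/n$ times the RCU bound. The guarantee holds simultaneously at any fixed number of decoding times. With only $L$ bursts, nearly quadratic time suffices to approach the random-coding exponent within a gap that decays exponentially in $L$. For the binary symmetric channel between the critical rate and capacity, we show that obtaining the first result with $o(\log n)$ bursts would yield codes without feedback that have the optimal exponent and subexponential-size decoders.

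## I. Introduction

Random coding supplies the standard benchmarks for reliable communication. The random-coding union (RCU) bound of Polyanskiy *et al.* [2] implies the random-coding exponent of a discrete memoryless channel (DMC), which is optimal above the critical rate [4]. For the binary symmetric channel (BSC), it also gives the maximum log-size of a code at a fixed error probability up to an additive constant [2, Th. 52]. Chen *et al.* [1] introduce variable-length bursty-feedback (VLBF) codes, in which the transmitter learns the past channel outputs at a few prescribed times. Their achievability bound combines the RCU bound with the confirmation phases of Yamamoto and Itoh [3]. Each of these results uses maximum likelihood decoding of an unstructured codebook.

Efficiently decodable codes have weaker guarantees. Concatenated codes [5] achieve a positive exponent that is smaller than the random-coding exponent. Polar codes with large kernels [6] achieve a gap to capacity $n^{-a}$ with error probability $\exp(-n^b)$ whenever $2a+b<1$.

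Feedback after every symbol permits simple schemes, such as those of Horstein [7] and Shayevitz and Feder [8]. Zigangirov [9] and D'yachkov [10] show that such feedback can even improve on the random-coding exponent at low rates. Li and El Gamal [11] give an efficient scheme with exponentially small error probability for general DMCs. Wu and Wagner [12] obtain efficient codes with optimal asymptotics for the BSC at particular rates and crossover probabilities. Recent work studies low-complexity variable-length posterior matching [13] and polar codes with feedback [14].

Closest to our construction are the iterative schemes of Ahlswede [15] and Ooi and Wornell [16]. There, the transmitter sends a block, learns the outputs, and then sends a compressed description of the receiver's remaining uncertainty. Joshi *et al.* [17] use a related iteration for efficient list decoding of adversarial errors. To our knowledge, no published polynomial-time code attains the RCU bound at all rates on a general DMC, even with feedback after every symbol.

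In this work, we prove that $O(\log n)$ bursts suffice to attain the RCU bound within a factor $1+1/n$ in polynomial time. The result holds for all large $n$, on every DMC, for every i.i.d. input distribution with positive mutual information. The codes use common randomness, as those in [1] do, and the degree of the polynomial depends on the channel. The VLBF bound of [1] then holds within the same factor for efficient codes, at the cost of the additional bursts.

We take the iteration from [15], [16]. We implement it by removing and inserting bits in one string, as in bits-back compression [18], and we use tilted posteriors, as in [9], [10]. Two further ingredients give the RCU bound.

1. We randomly relabel the string before each block. Different messages then have almost pairwise independent inputs, although those inputs depend on the feedback.
2. When the string becomes short, the transmitter switches to a low-rate code. Its codewords have the i.i.d. marginal distribution, but its exponent exceeds that of an i.i.d. codebook.

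Running the iteration backward produces a polynomial-size list. Restricting maximum likelihood decoding to this list adds only a vanishing fraction of the RCU bound to the error probability.

Section II gives the definitions. Section III proves the achievability bounds. Section IV examines the number of bursts for the BSC.

## II. Problem Statement

### A. Notation

Logarithms have base 2, and $[n]=\{1,\dots,n\}$. We write $x^n=(x_1,\dots,x_n)$ and $|a|^+=\max\{a,0\}$. Relative entropy is $D(\cdot\|\cdot)$.

### B. Channel Model

The DMC has finite alphabets $\mathcal X,\mathcal Y$ and transition probabilities $P(y|x)$, with $P(y^n|x^n)=\prod_iP(y_i|x_i)$. We fix an input distribution $P_X$ with $I(X;Y)>0$ and write $P_{XY}$ for the joint distribution. In the proofs, we discard letters of probability zero and put $A=|\mathcal X||\mathcal Y|$.

### C. VLBF Codes

We use the model of [1, Def. 1]. The message $W$ is uniform on $[M]$. Both terminals know a finite random variable $U$ that is independent of $W$. Feedback bursts occur at times fixed in advance, and the input at time $t$ is
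$$X_t=\mathsf f_t(U,W,Y^a),$$
where $a$ is the last burst time before $t$, or $a=0$ if there is none. A decoder at time $m$ outputs $\mathsf g_m(U,Y^m)$.

A fixed-length code has one decoding time. A VLBF code stops at a burst time $\tau$ that is a stopping time of the receiver's observations. Its performance is measured by $\mathbb E[\tau]$ and its error probability.

Running time means the worst-case number of bit operations. Our codes store a bounded number of $O(\log n)$-bit numerical constants, as well as tables computed once in polynomial time. The decoders also compare likelihoods. For rational transition probabilities, this is integer arithmetic. For other channels, we count each comparison as one operation.

## III. Non-Asymptotic Achievability Bounds for Efficient VLBF Codes

We first collect the tools used in the proof. For $\bar X^m\sim P_X^m$, let
$$\mathrm{pep}(x^m,y^m)=\mathbb P\big[P(y^m|\bar X^m)\ge P(y^m|x^m)\big].$$
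The RCU bound [2] is
$$\mathrm{rcu}(m,M)=\mathbb E\big[\min\{1,(M-1)\,\mathrm{pep}(X^m,Y^m)\}\big],\tag{1}$$
where $(X^m,Y^m)\sim P_{XY}^m$.

For $\rho\ge0$, define
$$E_0(\rho)=-\log\sum_y\Big(\sum_xP_X(x)P(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},$$
$$Q_\rho(x|y)=\frac{P_X(x)P(y|x)^{\frac1{1+\rho}}}{\sum_{x'}P_X(x')P(y|x')^{\frac1{1+\rho}}},\qquad
\iota_\rho(x;y)=\log\frac{Q_\rho(x|y)}{P_X(x)}.$$
We extend $\iota_\rho$ additively to sequences. The function $E_0$ is nondecreasing and concave, with $E_0(0)=0<E_0(1)$ [4]. Substitution shows that
$$\tilde P_\rho(x,y)=P_{XY}(x,y)\,2^{E_0(\rho)-\rho\iota_\rho(x;y)}\tag{2}$$
is a probability distribution on the support of $P_{XY}$, and that its conditional distribution given $y$ is $Q_\rho(\cdot|y)$.

Gallager's argument [4] gives
$$\mathrm{rcu}(m,M)\le G(m,M)\triangleq\min_{0\le\rho\le1}M^\rho2^{-mE_0(\rho)}.\tag{3}$$
We need a uniform form of the known tightness of this bound [19].

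**Lemma 1.** *There is a constant $c_1$, depending only on $P_{XY}$, such that*
$$G(m,M)\le(m+1)^{c_1}\,\mathrm{rcu}(m,M)$$
*for all $m\ge1$ and $M\ge2$.*

*Proof:* Put $R=(\log M)/m$, and let $\rho$ attain the minimum in (3). For a joint distribution $V$, write $D_1(V)=D(V\|P_{XY})$ and $D_2(V)=D(V\|P_X\times V_Y)$. From (2) and differentiation of $E_0$,
$$D_2(\tilde P_\rho)=\mathbb E_{\tilde P_\rho}[\iota_\rho]=E_0'(\rho),\qquad D_1(\tilde P_\rho)=E_0(\rho)-\rho E_0'(\rho).$$
Optimality of $\rho$ on $[0,1]$ gives $\rho(E_0'(\rho)-R)=|E_0'(\rho)-R|^+$. Hence
$$E_0(\rho)-\rho R=D_1(\tilde P_\rho)+|D_2(\tilde P_\rho)-R|^+.$$

Round $\tilde P_\rho$ to an $m$-type $V$, moving each entry by at most $1/m$ and not enlarging the support. This changes $mD_1$ and $mD_2$ by $O(\log(m+1))$, uniformly in $\rho$. The joint type $V$ has probability at least $(m+1)^{-A}2^{-mD_1(V)}$. On that event, counting only competitors with the same joint type gives
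$$\mathrm{pep}\ge(m+1)^{-A}2^{-mD_2(V)}.$$
Insert these estimates in (1) and use $M-1\ge M/2$. ∎

To work with finite precision, we round $P_X$ and $Q_\rho(\cdot|y)$, for $0\le\rho\le2$, to distributions $\hat P$ and $\hat Q_\rho(\cdot|y)$. They have the same supports as the originals, and each positive entry is within a factor $1+n^{-3}$ of the original. All entries are multiples of $2^{-d}$, where $d=O(\log n)$.

The next lemma provides the low-rate code. It is essential that its exponent strictly exceeds $E_0(1)$.

**Lemma 2.** *There are constants $\eta,r,c_2>0$, depending only on $P_{XY}$, with the following property. For all large $n$ and every integer $1\le w\le rn$, there is a random encoder $\{0,1\}^w\to\mathcal X^n$ without feedback such that:*

1. *Each codeword has distribution $\hat P^n$.*
2. *If $\max\{w/r,\,c_2\log n\}\le T\le n$, each message can be decoded from the first $T$ outputs with error probability at most $2^{-T(E_0(1)+\eta)}$, averaged over the encoder.*

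*Encoding and decoding take time $n^2(\log n)^{O(1)}$.*

*Proof:* Let $B(x,x')=\sum_y\sqrt{P(y|x)P(y|x')}$, and put
$$\beta=\sum_{x,x'}P_X(x)P_X(x')B(x,x')=2^{-E_0(1)}\in(0,1).$$

*Mapping labels to letters:* Partition $[0,1)$ into half-open intervals of lengths $\hat P(x)$. For an integer $S$, draw $\xi$ uniformly from the multiples of $2^{-d}$ in $[0,1)$. The points $(i+\xi)/S$, $0\le i<S$, select $S$ letters. Assign these letters to the labels in $[S]$ by a uniform random permutation.

Each label receives a letter with distribution $\hat P$. The empirical distribution $P'$ of the $S$ letters has mean $\hat P$ and differs from it by at most $1/S$ in each entry. Thus, for fixed $S$ and large $n$,
$$\mathbb E\sum_{x,x'}P'(x)P'(x')B(x,x')\le\beta+\frac{|\mathcal X|^2+1}{S^2}.$$
Since $B(x,x)=1$, the expected value of $B$ for two distinct labels is at most
$$\beta_S\triangleq\frac{S\beta-1+(|\mathcal X|^2+1)/S}{S-1}=\beta-\frac{1-\beta}S+O(S^{-2}).$$
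It follows that
$$\Big(1-\frac1S\Big)\ln\beta_S=\ln\beta-\frac1S\Big(\frac1\beta-1-\ln\frac1\beta\Big)+O(S^{-2}).$$
The last parenthesis is positive. We can therefore fix $S$ and $\zeta,\eta>0$ such that
$$\beta_S^{\,1-1/S-\zeta}\le2^{-E_0(1)-3\eta}.\tag{4}$$

*Encoder:* Let $q$ be the smallest power of two with $q\ge n$. For a large enough constant integer $a\ge1/\eta$, the greedy Gilbert–Varshamov construction gives $q$ words in $[S]^\mu$, where $\mu=a\log q$, with relative distance at least $1-1/S-\zeta$. The construction takes polynomial time.

Encode the message with a Reed–Solomon code over $\mathbb F_q$ of dimension $\kappa=\lceil w/\log q\rceil$ and length $\lceil n/\mu\rceil$. Replace each symbol by its word of labels and keep the first $n$ labels. Map labels to letters using an independent random map at each time. This proves property 1.

*Decoder:* Put $\nu=\lfloor T/\mu\rfloor$. Decode each of the first $\nu$ blocks by maximum likelihood. By (4) and the Bhattacharyya bound, a block is wrong with probability at most
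$$q\,2^{-\mu(E_0(1)+3\eta)}\le2^{-\mu(E_0(1)+2\eta)},$$
independently across blocks.

Fix a small $\alpha>0$. For large $\nu$, Sudan's algorithm [20] lists all polynomials of degree less than $\alpha^2\nu/8$ that agree with a given word in at least $\alpha\nu$ of its $\nu$ positions. The list has bounded size. The implementation in [21], with exhaustive root search, uses $O(q^2)$ field operations. For small $r$ and large $c_2$, we have $\kappa\le\alpha^2\nu/8$. Apply this algorithm and output the listed message, if any, that is most likely given the $\nu$ blocks.

The transmitted message is missing only if more than $(1-\alpha)\nu$ blocks are wrong. Any other message differs from it in at least $(1-\alpha)\nu$ blocks. The error probability is therefore at most
$$2^\nu\,2^{-(1-\alpha)\nu\mu(E_0(1)+2\eta)}+2^{rT}\,2^{-(1-\alpha)\nu\mu(E_0(1)+3\eta)}.$$
Here $\nu\mu/T\ge\nu/(\nu+1)$ and $\nu/T\le1/\mu$. Choosing $\alpha$ small, then $r$ small, and then $c_2$ and $n$ large proves property 2. ∎

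We now state the main result.

**Theorem 1.** *Fix a DMC, an input distribution $P_X$ with $I(X;Y)>0$, and a positive integer $J$. There is a constant $c$ such that the following holds for all integers*
$$n\ge c,\qquad 2\le M\le|\mathcal X|^n,\qquad 1\le m_1<\dots<m_J=n.$$
*There exist an encoder with common randomness and at most $c\log n$ feedback bursts, and decoders at times $m_1,\dots,m_J$, all running in time $n^c$, such that*
$$\mathbb P\big[\mathsf g_{m_i}(U,Y^{m_i})\ne W\big]\le\Big(1+\frac1n\Big)\mathrm{rcu}(m_i,M),\qquad i\in[J].\tag{5}$$
*The same bound holds conditionally on each message.*

*Proof:* Let $k=\lceil\log M\rceil$, and let $\rho_i$ attain $G(m_i,M)$. Put
$$\Lambda=\log\frac2{\min_xP_X(x)},\qquad\theta=\min\Big\{\frac12,\frac r{2\Lambda}\Big\},\qquad h=\lceil\log J\rceil+4.$$
Two further parameters $T_*$ and $\gamma$ will be large constant multiples of $\log n$, with $T_*\ge\max\{c_2,8/r\}\log n$.

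*Feedback schedule:* We divide time into phases and place a burst at the end of each. Suppose that phase $j$ starts after $a_j$ channel uses, and let $T_j>0$ be the time remaining until the next decoding time.

- If $T_j\ge T_*$, the phase is *long* and has length $t_j=\lfloor\theta T_j\rfloor$.
- Otherwise, it is *short* and has length $t_j=T_j$.

For large $n$, a long phase multiplies the remaining time by at most $1-\theta/2$. The number $K$ of phases thus satisfies
$$K\le J\Big(2+\frac2\theta\ln n\Big),\tag{6}$$
whatever the choice of $T_*$. Set $w_j=\lceil\Lambda t_j+3\log n\rceil$. In a long phase, $w_j\le rT_j$. In a short phase, $w_j=O(\log n)$.

*Encoder:* Phase $j$ uses its own independent part $U_j$ of the common randomness. We define the state of every message as a function of $U$ and the past outputs. Initially, each message is *active* and holds its $k$-bit binary representation. Suppose that an active message holds a string $z$ of length $b$ at the start of phase $j$.

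If $b<w_j$, the message *parks*. It selects a codeword and transmits it for all the remaining time, ignoring further feedback.

- In a long phase, it pads $z$ to $w_j$ bits by appending $10\cdots0$ and applies a copy of the code in Lemma 2 drawn from $U_j$.
- In a short phase, $U_j$ contains an independent $\hat P^n$-distributed codeword for each string shorter than $w_j$. There are polynomially many such strings.

If $b\ge w_j$, the message takes the following three steps, with $t=t_j$.

1. Compute $v=\sigma z+\sigma'$ in $\mathbb F_{2^b}$. For each length $b$, the pair $(\sigma,\sigma')$ is drawn independently and uniformly from $U_j$, subject to $\sigma\ne0$. Read $v$ as an integer in $[0,2^b)$.
2. Partition $[0,2^b)$, in lexicographic order, into half-open intervals of lengths $2^b\hat P^t(x^t)$. Transmit the word $x^t$ whose interval contains $v$. Put $\lambda(x^t)=\lfloor-\log\hat P^t(x^t)\rfloor$. The interval contains at most $2^{b-\lambda(x^t)}$ integers. Record the position of $v$ among them in exactly $b-\lambda(x^t)$ bits.
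3. On learning the outputs $y^t$ of the phase, choose $i\in[J]$ maximizing $\hat Q_{\rho_i}^t(x^t|y^t)$. The new string consists of $i$ in $\lceil\log J\rceil$ bits, the Shannon–Fano–Elias codeword of $x^t$ under $\hat Q_{\rho_i}^t(\cdot|y^t)$, and the position from step 2.

The codeword in step 3 belongs to a prefix-free code and has $\lceil-\log\hat Q_{\rho_i}^t(x^t|y^t)\rceil+1$ bits. If $P(y^t|x^t)=0$, the message instead leaves the active set and sends a fixed letter from then on. Almost surely, this does not happen to the transmitted message.

The construction has two properties. First, for every $i\in[J]$, the new string has length at most $b-\iota_{\rho_i}(x^t;y^t)+h$. This allows three bits for integer lengths, one for rounding the distributions, and $\lceil\log J\rceil$ for the index. Hence a message that is active at a phase boundary $a$ holds a string whose length $b$ satisfies
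$$0\le b\le k+hK-\iota_{\rho_i}(x^a;y^a),\qquad i\in[J].\tag{7}$$
In particular, all strings have length $O(n)$. The required fields can be constructed in polynomial time [22], and both interval codes can be computed letter by letter in exact arithmetic.

Second, given $U_j$ and $y^t$, the update is injective, even across strings of different lengths. The prefix of the new string determines $i$ and $x^t$. The length of the remainder determines $b$. Its value determines $v$, and hence $z$.

Distinct active messages therefore hold distinct strings. Given a phase boundary and a string, the receiver can find the active message holding it in polynomial time, or determine that there is none. It undoes the updates and checks the result by running the encoder.

*Decoder:* At time $m=m_i$, the receiver collects these strings:

- for each long phase starting before $m$, the unpadded output of the decoder in Lemma 2, applied to the outputs from the start of that phase to time $m$;
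- for each short phase $j$ starting before $m$, all strings shorter than $w_j$;
- for the boundary $m$ itself, all strings of length at most $\gamma$.

It traces each string back from the corresponding boundary to a message. It then re-encodes these messages and outputs one of greatest likelihood. If the list is empty, it outputs message 1. The list has polynomial size, so decoding takes polynomial time.

Call two messages *siblings* if they parked in the same long phase before time $m$. Among the messages parked in a given long phase, only the one returned by that phase's decoder can be listed.

*Pairwise independence:* Fix $y^m$ and two distinct messages. Their inputs $X^m$ and $\bar X^m$ are then functions of $U$ alone. Put $\Gamma=(1+n^{-3})^{6n}$, so that $\Gamma\le1+1/(2n)$ for large $n$. For words $x^m,\bar x^m$ of positive likelihood given $y^m$, we claim that
$$\mathbb P_U[X^m=x^m]\le\Gamma P_X^m(x^m),\tag{8}$$
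$$\mathbb P_U[X^m=x^m,\ \bar X^m=\bar x^m,\ \text{not siblings}]\le\Gamma P_X^m(x^m)P_X^m(\bar x^m).\tag{9}$$

Reveal $U_1,U_2,\dots$ in order. The variable $U_j$ fixes $t_j$ letters of a message that follows steps 1–3, and all remaining letters of a message that parks. The positions it fixes are determined by $U_1,\dots,U_{j-1}$.

In step 2, each interval has length at least $n^3$, so it contains at most $1+n^{-3}$ times as many integers as its length. Each value $v$ is uniform. For two distinct strings of equal length, $(v,\bar v)$ is uniform over pairs of distinct integers, and $2^b/(2^b-1)\le(1+n^{-3})^2$. In every other case, the two messages use independent randomness unless they become siblings. Letters of a parked message have a product distribution $\hat P$. Thus, unless the messages become siblings, the conditional probability of any values of the newly fixed letters is at most $(1+n^{-3})^4$ times their product probability under $\hat P$.

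Let $Z_j$ be the indicator that the letters fixed by $U_1,\dots,U_j$ agree with $x^m,\bar x^m$ and that the messages have not become siblings, divided by the $\hat P$-probability of those letters. We have shown that
$$\mathbb E[Z_j\mid U_1,\dots,U_{j-1}]\le(1+n^{-3})^4Z_{j-1}.$$
There are at most $n$ phases, and replacing $\hat P$ by $P_X$ costs at most $(1+n^{-3})^{2n}$. This proves (9). The same argument for one message proves (8).

Now let the first message be transmitted. Since encoding is causal, the probability that $Y^m=y^m$ and that the event in (8) or (9) occurs equals $P(y^m|x^m)$ times the corresponding left side. In particular, the law of $(X^m,Y^m)$ is pointwise at most $\Gamma P_{XY}^m$.

*Error probability analysis:* Condition on the transmitted message, and write $\rho=\rho_i$ and $G=G(m,M)$. Define three events.

- $\mathcal E_1$: either $(M-1)\mathrm{pep}(X^m,Y^m)\ge1$, or some other message that is not a sibling of $W$ is at least as likely as $W$.
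- $\mathcal E_2$: $W$ parks in a long phase, and that phase's decoder fails at time $m$.
- $\mathcal E_3$: $W$ is active at time $m$ with a string longer than $\gamma$, and $(M-1)\mathrm{pep}(X^m,Y^m)<1$.

Outside their union, $W$ is listed, none of its siblings is listed, and every other listed message is less likely. Decoding is then correct.

For $\mathcal E_1$, apply (8) to pairs $(x^m,y^m)$ with $(M-1)\mathrm{pep}\ge1$. For the other pairs, apply (9) and the union bound. This gives
$$\mathbb P[\mathcal E_1]\le\Gamma\,\mathrm{rcu}(m,M).\tag{10}$$

For $\mathcal E_2$, equations (2), (7), and (8) and Markov's inequality give
$$\mathbb P[W\text{ is active at }a_j]\le\Gamma\,2^{\rho(k+hK)-a_jE_0(\rho)}.\tag{11}$$
The code used on parking in phase $j$ is independent of the past. In a long phase, $m-a_j\ge T_j\ge T_*$, so Lemma 2 bounds the conditional failure probability by
$$2^{-(m-a_j)(E_0(1)+\eta)}\le2^{-(m-a_j)E_0(\rho)-\eta T_*}.$$
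Multiplying by (11) and summing over phases yields
$$\mathbb P[\mathcal E_2]\le\Gamma K\,2^{hK+1-\eta T_*}\,G.\tag{12}$$

For $\mathcal E_3$, take $\gamma\ge hK+1$. On this event, (7) implies
$$\iota_\rho(x^m;y^m)<k+hK-\gamma\le\log M.\tag{13}$$
Let $\mathcal T$ be the set of words having the same joint type with $y^m$ as $x^m$. They all have the same likelihood and the same value of $\iota_\rho$. Since $P_X^m(\mathcal T)\le\mathrm{pep}(x^m,y^m)<1/(M-1)$ and $2^k\le2(M-1)$,
$$Q_\rho^m(\mathcal T|y^m)=2^{\iota_\rho(x^m;y^m)}P_X^m(\mathcal T)<2^{hK+1-\gamma}.\tag{14}$$
For each $y^m$, there are at most $(n+1)^A$ such classes. The pairs satisfying (14) therefore have $\tilde P_\rho^m$-probability at most $(n+1)^A2^{hK+1-\gamma}$. On pairs satisfying (13), equation (2) gives $P_{XY}^m\le G\tilde P_\rho^m$. Hence
$$\mathbb P[\mathcal E_3]\le\Gamma(n+1)^A\,2^{hK+1-\gamma}\,G.\tag{15}$$

By (6), $2^{hK}$ is bounded by a polynomial in $n$ that does not depend on $T_*$ or $\gamma$. By Lemma 1, choosing $T_*$ and $\gamma$ as sufficiently large multiples of $\log n$ makes the sum of (12) and (15) at most $\mathrm{rcu}(m,M)/(2n)$. Together with (10), this proves (5). ∎

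For $J=1$, fixing the best value of $U$ gives a deterministic code with a polynomial-size description that satisfies (5) for average error probability.

Because Theorem 1 covers several decoding times with one encoder, it also gives an efficient version of [1, Th. 1].

**Corollary 1.** *Fix the DMC and $P_X$ as in Theorem 1, and fix $J\ge2$. Let $0=n_0<n_1<\dots<n_{2J-1}$, put $n_{2J}=n_{2J-1}$, and let $m_j=\sum_{i\le j}(n_{2i-1}-n_{2i-2})$. Assume that $m_J$ is sufficiently large and $2\le M\le|\mathcal X|^{m_J}$. For $j<J$, fix a test between an accept word and a reject word of length $n_{2j}-n_{2j-1}$, with false-rejection probability $\epsilon^{(j)}$ and false-acceptance probability $\beta^{(j)}$. Put*
$$e_j=\Big(1+\frac1{m_J}\Big)\mathrm{rcu}(m_j,M),\qquad\pi_j=\prod_{i<j}\max\{\epsilon^{(i)},1-\beta^{(i)}\}.$$
*There is a VLBF code with $O(\log m_J)$ bursts that runs in polynomial time, apart from evaluating these tests, and whose error probability $\epsilon$ and decoding time $\tau$ satisfy*
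$$\epsilon\le\sum_{j<J}e_j\beta^{(j)}\pi_j+e_J\pi_J,$$
$$\mathbb E[\tau]\le n_2+\sum_{j<J}(n_{2j+2}-n_{2j})\big(e_j(1-\beta^{(j)})+\epsilon^{(j)}\big)\pi_j.$$

*Proof:* Following [1], interrupt the code of Theorem 1 after $m_j$ symbols, for each $j<J$. The transmitter computes the receiver's estimate and sends the accept or reject word according to whether it is correct. The receiver stops at the first acceptance, or at time $n_{2J-1}$.

For the analysis, generate the entire communication sequence regardless of stopping. Its $j$th estimate is wrong with probability at most $e_j$. Given this sequence and the message, the tests are independent, and the first $j-1$ all reject with probability at most $\pi_j$. Summing over the possible times of an error gives the first bound. For $j<J$, we also obtain
$$\mathbb P[\tau>n_{2j}]\le\big(e_j(1-\beta^{(j)})+\epsilon^{(j)}\big)\pi_j,$$
which gives the second. ∎

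Truncating the schedule gives a bound for any number of bursts and removes the enumeration of short strings. Write $E_r(R)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\}$.

**Theorem 2.** *Fix a DMC and $P_X$ with $I(X;Y)>0$. There are constants $c$ and $\rho_0\in(1,2]$ with the following property. For all $n\ge c$, $2\le M\le|\mathcal X|^n$, $L\ge1$, and $\rho\in[0,\rho_0]$, there is a length-$n$ code with common randomness, at most $L$ bursts, running time $n^2(\log n)^{O(1)}$, and error probability*
$$\epsilon\le\Big(1+\frac1{2n}\Big)\mathrm{rcu}(n,M)+2^{12L}M^\rho2^{-(n-T)E_0(\rho)},\tag{16}$$
*where $T=ne^{-L/c}+c\log n$. In particular, for $M=\lceil2^{nR}\rceil$ with fixed $0<R<I(X;Y)$:*

1. *A fixed number $L$ of bursts achieves an exponent of at least $E_r(R)-E_0(1)e^{-L/c}$.*
2. *The exponent $E_r(R)$ is achieved with $O(\log n)$ bursts.*
3. *If $R<E_0'(1)$, a number of bursts independent of $n$ gives $\epsilon\le(1+1/n)\,\mathrm{rcu}(n,M)$ for all large $n$.*

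*Proof:* Use the preceding construction with $J=1$, the given $\rho$, and $T_*=\max\{c_2,8/r\}\log n$. Choose $\rho_0$ so that $E_0(\rho_0)\le E_0(1)+\eta$.

After $L$ long phases, or once fewer than $T_*$ symbols remain, combine all remaining symbols into a final phase. Its length is at most $T$ if $c$ is large. All messages still active send the same i.i.d. $\hat P$ word in this phase, and we count them as siblings. The decoder lists only the outputs of the long-phase decoders. There are $O(\log n)$ candidates, and each is found, traced back, and re-encoded in time $n^2(\log n)^{O(1)}$.

Bounds (8)–(11) remain valid, with $h=4$ and with $L$ in place of $K$. Outside $\mathcal E_1$, an error requires that $W$ reach the final phase while active or that its long-phase decoder fail. By (11) and Lemma 2, each of these at most $L+1$ events has probability at most
$$\Gamma\,2^{\rho(k+4L)}\,2^{-(n-T)E_0(\rho)}.$$
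Since $\Gamma\le2$, $\rho\le2$, and $2^k\le2M$, summing gives (16).

Claims 1 and 2 follow by choosing the $\rho$ that attains $E_r(R)$. For claim 3, concavity gives $E_r(R)=E_0(1)-R$. Since $E_0'(1)>R$, some $\rho\in(1,\rho_0]$ satisfies $E_0(\rho)-\rho R>E_r(R)$. For a large constant $L$, Lemma 1 then shows that the second term of (16) is exponentially smaller than $\mathrm{rcu}(n,M)$. ∎

## IV. The Number of Bursts over the BSC

Consider BSC$(p)$ with $0<p<1/2$ and capacity $C$. For $0<R<C$, let $\delta\in(p,1/2)$ have binary entropy $1-R$. The sphere-packing exponent is
$$E_{\rm sp}(R)=D(\mathrm{Bern}(\delta)\|\mathrm{Bern}(p)).$$
With uniform inputs, it equals $E_r(R)$ for $R\ge E_0'(1)$, the critical rate [4]. At these rates, Theorem 1 gives error probability $O(2^{-nE_{\rm sp}(R)})$ with $O(\log n)$ bursts.

The next result shows that any reduction in the order of this number would also give faster decoders without feedback.

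**Theorem 3.** *Fix BSC$(p)$ and $R\in[E_0'(1),C)$. Suppose that a sequence of length-$n$ codes has $M\ge2^{nR}$, uses $o(\log n)$ bursts at fixed times, has polynomial-size encoder and decoder circuits, and has average error probability at most $n^{O(1)}2^{-nE_{\rm sp}(R)}$. Then, for an unbounded sequence of lengths $t$, there are codes without feedback that have*

- *at least $2^{tR-o(t)}$ codewords,*
- *maximal error probability at most $2^{-tE_{\rm sp}(R)+o(t)}$, and*
- *decoder circuits of size $2^{o(t)}$ that output the estimated codeword.*

*Proof:* Fix the best value of the common randomness. Let
$$n=T_0>T_1>\dots>T_K>T_{K+1}=0$$
be the numbers of symbols remaining at the start, at the $K$ bursts before time $n$, and at the end. The ratios of consecutive values of $\max\{T_j,\log n\}$ have product $n/\log n$. One of them is at least $(n/\log n)^{1/(K+1)}$, which tends to infinity. Thus we can write $n=a+t+u$, where the middle $t$ symbols form one phase and
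$$u+\log n=o(t).\tag{17}$$

Condition on exactly $\ell=\lfloor\delta a\rfloor$ flips among the first $a$ symbols. This event has probability at least $n^{-O(1)}2^{-aE_{\rm sp}(R)}$. The conditional error probability is therefore at most
$$\epsilon'=n^{O(1)}2^{-(t+u)E_{\rm sp}(R)}.$$

For each message, noise sequences correspond bijectively to output sequences. Hence $(W,Y^a)$ is conditionally uniform on $M\binom a\ell$ pairs. Group these pairs by $y^a$. The average group size is
$$M\binom a\ell2^{-a}\ge n^{-O(1)}2^{(t+u)R}.$$
Groups of less than half the average size contain at most half of the pairs. Some group therefore has at least half the average size and average conditional error probability at most $2\epsilon'$. Fix its output prefix $y^a$.

The middle-phase inputs of the messages in this group form a code without feedback. Decode its output $\tilde y^t$ by applying the original decoder to $(y^a,\tilde y^t,0^u)$. Whatever the encoder does in the last $u$ channel uses, the outputs equal $0^u$ with conditional probability at least $p^u$. The new average error probability is thus at most
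$$2\epsilon'p^{-u}\le2^{-tE_{\rm sp}(R)+o(t)}.$$

Discarding the worse half of the messages gives the maximal error bound. For large $t$, this bound is less than $1/2$, so the remaining codewords are distinct. Re-encoding the decoded message gives the estimated codeword. The circuit has size $n^{O(1)}$, which is $2^{o(t)}$ by (17). ∎

Theorem 3 is a reduction and does not prove that $\Omega(\log n)$ bursts are necessary. We know of no published construction of BSC codes with the properties in its conclusion.

## V. Conclusion

On every DMC with positive capacity, common randomness and $O(\log n)$ bursts of output feedback allow polynomial-time codes to attain the i.i.d. RCU bound within a factor $1+1/n$. The guarantee extends to any fixed number of decoding times and to the VLBF bound of Chen *et al.* At each fixed rate below the critical rate, a constant number of bursts and nearly quadratic time suffice for a single decoding time.

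We have not optimized the constants, and we make no claim of practical decoding at the blocklengths evaluated in [1]. Natural next steps are to select the common randomness deterministically, to reduce the number of bits in each burst, and to treat the Gaussian channel under a maximal power constraint.
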